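# An Elementary Proof of the Sharp Precision Envelope Under Missing at Random with a Probability Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Missingness mechanisms with the same observation rate can leave very different amounts of precision. For one variable or all-or-none block missing at random, Nakamura determined the exact range of efficiency bounds over mechanisms sharing a rate and a positive probability floor. The proof for covariate spaces with atoms invokes the bathtub principle and Bauer's maximum principle. We give a direct proof under the same hypotheses: the residual influence variance is nonnegative and integrable, and the space may combine an atomless part with countably many atoms. We take the limit of a maximizing sequence on the atoms alone and complete it by a threshold rule elsewhere. One application of Fatou's lemma shows that the resulting mechanism is optimal. The variational formula, a maximizer with at most one split atom, and attainment of every intermediate value follow in a few lines each. We also prove the two explicit endpoint formulas and the phase theorem, the latter with an explicit modulus of continuity.

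**Keywords:** efficiency bound; Fatou's lemma; Lagrange multiplier; missing at random; sharp bounds

## 1. Introduction

Suppose that a study will record its outcome for three quarters of its participants, and that nobody's chance of being recorded is below one in five. The precision of the study still depends on who is missed. An investigator may therefore ask: which variances are possible, and does some mechanism actually produce the worst of them?

Nakamura [1] answered this question under missingness at random (MAR). The possible efficiency bounds fill a closed interval, called the precision envelope. The central result is Theorem 5 of [1], which characterizes the adverse endpoint on an arbitrary covariate space and identifies the whole attainable set. Its difficulty is that a convex functional must be maximized over a set that is in general infinite-dimensional. When atoms are present, ranking units by their residual variance no longer solves the problem. The proof described in [1] reduces the atomless part by the bathtub principle [2] and treats the atoms by Bauer's maximum principle [3]. Continuity in the rate is then obtained from the maximum theorem.

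The proof here constructs the worst mechanism first. A maximizing sequence has a subsequence that converges on every atom. That limit determines how much missingness remains for the atomless part, and this amount determines a Lagrange multiplier. With the multiplier chosen in this order, optimality follows from a pointwise inequality. The variational formula is then read off the maximizer, so the reduced problem never has to be analyzed.

The ingredients are classical. Pointwise optimization of a Lagrangian underlies the Neyman–Pearson lemma [4], Everett's method [5], and the allocation problem of Aumann and Perles [6]. The favorable endpoint is Neyman allocation under box constraints [7,8], and our argument for it is the standard one. Exchanging mass between two fractional items is a familiar device for knapsack problems such as those in [9].

Two earlier results are closest to the existence step. Artstein's multidimensional Fatou lemma [10] implies attainment, but it contains the difficulty and is not used here. Dittrich and Wachsmuth [11] (Theorem 3.20) maximize an integral over sets of bounded measure in a mixed space. They obtain a weak-* maximizer from the Banach–Alaoglu theorem, keep it on the atoms, and replace it elsewhere by an upper level set. We make the same replacement. Our contribution is the short verification by a multiplier and the scalar Fatou lemma, which needs no weak compactness.

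The results are arranged as in [1]. Theorems 1 and 2 give the favorable endpoint and the atomless adverse endpoint. Theorem 3 is the main theorem, and Theorem 4 gives the phases. They recover Theorems 3 to 6 of [1], respectively, with no added hypothesis. Supplementary Section S1, included below, contains all proofs.

## 2. The Residual Component Under MAR

### 2.1. Setting and Assumptions

Let $W$ be always observed, and let a variable or block be observed with probability $\pi=\pi(W)$. For a scalar estimand with square-integrable complete-data efficient influence function $\varphi_\theta$, put

$$b=\operatorname{Var}(\varphi_\theta\mid W),\qquad B=E(b),\qquad A_\theta=\operatorname{Var}\{E(\varphi_\theta\mid W)\}.$$

In the locally nonparametric MAR model the efficiency bound is $A_\theta+C(\pi)$ [1,12], where

$$C(\pi)=E(b/\pi). \tag{1}$$

When $A_\theta+B>0$, the retained fraction of information is $\rho(\pi)=(A_\theta+B)/\{A_\theta+C(\pi)\}$. The efficiency bound only supplies the interpretation. The theorems concern the functional (1), under the following standing assumption.

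**Assumption 1 (integrability and floor).** The function $b$ is measurable and nonnegative, $B<\infty$, $0<\pi_L<1$, and $\pi_L\le p\le1$.

All sets and functions are $\sigma(W)$-measurable, and mechanisms that agree almost surely are identified. Define

$$\Pi(p)=\{\pi:\ \pi_L\le\pi\le1,\ E(\pi)=p\}, \tag{2}$$

$$C^-(p)=\inf_{\pi\in\Pi(p)}C(\pi),\qquad C^+(p)=\sup_{\pi\in\Pi(p)}C(\pi). \tag{3}$$

Members of $\Pi(p)$ are called admissible. The class is convex and contains the constant $p$, and $B\le C(\pi)\le B/\pi_L$ throughout it. We write

$$c=1-\pi_L,\qquad a=(1-p)/c,\qquad k=1/\pi_L-1. \tag{4}$$

### 2.2. One Lagrangian for Both Endpoints

For $\lambda\ge0$ and $u\in[\pi_L,1]$, let

$$L_\lambda(u)=b/u+\lambda u. \tag{5}$$

The added term has the same mean for every admissible mechanism:

$$E\{L_\lambda(\pi)\}=C(\pi)+\lambda p,\qquad \pi\in\Pi(p). \tag{6}$$

The derivative of $L_\lambda$ is $\lambda-b/u^2$. For $\lambda>0$ its unique minimizer is therefore

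$$\pi_\lambda=\min\bigl\{1,\max\bigl(\pi_L,\sqrt{b/\lambda}\bigr)\bigr\}. \tag{7}$$

Since $L_\lambda$ is convex, its maximum occurs at an end of the interval. For $\lambda=t/\pi_L$ with $t\ge0$,

$$L_\lambda(\pi_L)-L_\lambda(1)=k(b-t). \tag{8}$$

Thus $\pi_L$ is a maximizer where $b\ge t$, and $1$ is a maximizer where $b\le t$.

### 2.3. Atoms and Upper Tails

An atom is a set of positive probability that cannot be divided into two sets of positive probability. A measurable real function is almost surely constant on it. As in [1], partition the space into an atomless part $N$ of mass $w_0\ge0$ and at most countably many atoms $A_j$, $j\ge1$. Let $w_j=P(A_j)$, and let $b_j$ be the value of $b$ on $A_j$.

**Lemma 1 (upper tail of prescribed mass).** For $0<s\le w_0$ there are $t\in[0,\infty)$ and $S\subset N$ such that $P(S)=s$, $b\ge t$ on $S$, and $b\le t$ on $N\setminus S$.

This is a standard consequence of Sierpiński's divisibility theorem [13]; see also [11] (Theorem 3.6). Supplementary Section S1.1 proves it, including the divisibility.

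## 3. The Sharp Precision Envelope

### 3.1. Favorable Allocation

**Theorem 1 (favorable endpoint).** Under Assumption 1, $C^-(p)$ is attained. Put $p_{\rm Sat}=\pi_L+cP(b>0)$.

1. If $\pi_L<p<p_{\rm Sat}$, some $\lambda>0$ satisfies $E(\pi_\lambda)=p$, and $\pi_\lambda$ is the unique minimizer.
2. If $p=\pi_L$, the class consists of the constant $\pi_L$.
3. If $p\ge p_{\rm Sat}$, then $C^-(p)=B$, and the minimizers are exactly the admissible mechanisms equal to $1$ on $\{b>0\}$. At $p=p_{\rm Sat}$ they equal $\pi_L$ on $\{b=0\}$. If $B=0$, all admissible mechanisms are minimizers.

The result comes from minimizing (5) pointwise (Supplementary Section S1.2).

### 3.2. Adverse Allocation Without Atoms

**Theorem 2 (atomless adverse endpoint).** Under Assumption 1, suppose that the space is atomless, and let $Q_b$ be any quantile function of $b$. Then $C^+(p)$ is attained and

$$C^+(p)=B+k\int_{1-a}^1Q_b(v)\,dv. \tag{9}$$

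If $a=0$, only $\pi\equiv1$ is admissible. If $a>0$, take $t$ from Lemma 1 with $s=a$. An admissible $\pi$ is then a maximizer exactly when it equals $\pi_L$ on $\{b>t\}$, equals $1$ on $\{b<t\}$, and, if $t>0$, takes only the values $\pi_L$ and $1$ on $\{b=t\}$.

The result comes from maximizing (5) pointwise (Supplementary Section S1.3).

### 3.3. Mixed Spaces and the Attainable Set

Let $H_N(s)=\sup\{\int_Sb\,dP:\ S\subset N,\ P(S)=s\}$, and define

$$F(s,x)=kH_N(s)+\sum_jw_jb_j\Bigl(\frac1{1-cx_j}-1\Bigr) \tag{10}$$

for pairs $(s,x)$ satisfying

$$0\le s\le w_0,\qquad 0\le x_j\le1,\qquad s+\sum_jw_jx_j=a. \tag{11}$$

Call the atom $A_j$ split when $0<x_j<1$.

**Theorem 3 (sharp envelope on a general space).** Under Assumption 1, $C^+(p)$ is attained by an admissible mechanism, and

$$C^+(p)=B+\max\{F(s,x):\ (s,x)\text{ satisfies (11)}\}. \tag{12}$$

The maximum is attained at a pair with at most one split atom. Moreover,

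$$\{C(\pi):\ \pi\in\Pi(p)\}=[C^-(p),C^+(p)]. \tag{13}$$

If $A_\theta+B>0$, the attainable values of $\rho$ also form a closed interval.

In the proof (Supplementary Section S1.4), the candidate mechanism is, at almost every point, either the limit of a maximizing sequence or a maximizer of (5). Either property gives the inequality that Fatou's lemma requires. For a space consisting of finitely many atoms, the statement about split atoms reduces (12) to a search over the vertices of the polytope (11).

### 3.4. Dependence on the Rate and Precision Phases

For a required retention $\rho_0\in(0,1)$, the budget for $C(\pi)$ is $C_0=(A_\theta+B)/\rho_0-A_\theta$. Let $q=1-p\in[0,c]$ be the missingness rate.

**Theorem 4 (continuity and phases).** Under Assumption 1, for $\pi_L\le p<p'\le1$, every $M\ge0$, and either sign,

$$0\le C^\pm(p)-C^\pm(p')\le\frac{M(p'-p)+E\{(b-M)_+\}}{\pi_L^2}. \tag{14}$$

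Both endpoints are therefore continuous and nonincreasing, running from $B/\pi_L$ at $p=\pi_L$ to $B$ at $p=1$. If $A_\theta+B>0$, there are thresholds $0<q_G^*\le q_P^*\le c$ with

$$\{q:\ C^+(1-q)\le C_0\}=[0,q_G^*],\qquad \{q:\ C^-(1-q)\le C_0\}=[0,q_P^*]. \tag{15}$$

Consequently, the requirement is met by every admissible mechanism for $q\in[0,q_G^*]$, by some but not all for $q\in(q_G^*,q_P^*]$, and by none for $q\in(q_P^*,c]$. These are the guaranteed, allocation-sensitive, and inadmissible phases of [1]. The proof is in Supplementary Section S1.5.

## 4. Illustration

A small example shows why the threshold rule is applied to $N$ alone. Let $N$ have mass $1/2$ with $b=1$, and let the rest of the space be one atom with $b=2$. Take $\pi_L=0.2$ and $0<q<0.4$. Here $H_N(s)=s$, so $F$ is convex along the segment (11). Comparing the two ends of that segment gives

$$C^+(1-q)=\frac32+\max\Bigl\{5q,\ \frac{2q}{1-2q}\Bigr\}.$$

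For $q<0.3$ the worst mechanism puts all missingness on $N$, although $b$ is larger on the atom. No upper-tail rule on the whole space produces this mechanism. For $q>0.3$ the worst mechanism has $s=0$ and splits the atom. In both ranges the endpoint is strictly below $3/2+10q$, the value that the atomless formula (9) would give.

## 5. Discussion

Table 1 compares the two routes. Its middle column follows the account in the main text of [1]. The supplement to that article was not available to us, so the comparison concerns tools and logical steps, not page counts. We know of no other published proof of the envelope theorem.

**Table 1.** Tools used for the envelope and its phases.

| Task | Route in [1] | Route here |
|---|---|---|
| Adverse endpoint on a mixed space | Bathtub reduction, then Bauer's maximum principle | A diagonal subsequence, Fatou's lemma, and a two-atom exchange |
| Continuity in the rate | Maximum theorem, applied to each endpoint | Inequality (14), for both endpoints at once |

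The main saving lies in the order of the argument. An appeal to Bauer's principle requires a compact convex set in a locally convex space, an upper semicontinuous convex objective, and a description of the extreme points. None of these is set up here. The proof also uses nothing about $H_N$ beyond its definition: neither continuity, nor concavity, nor a quantile representation. The comparison (8) is the idea behind the bathtub principle, but it acts inside the existence proof and needs no separate reduction.

The scope is the population envelope with a positive floor. The impossibility result without a floor and the estimation and bootstrap theory of [1] are separate results and are not treated.

## 6. Conclusions

With an integrable residual variance and a positive probability floor, both ends of the precision envelope come from the function $b/u+\lambda u$. Its minimum gives the favorable allocation, and its maximum gives the adverse allocation away from the atoms. Passing to the limit on the atoms before choosing $\lambda$ extends the argument to every covariate space.

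## Supplementary Section S1. Proofs

### S1.1. Proof of Lemma 1

We first recall the exhaustion argument showing that any $T\subset N$ has a subset of each mass $r\in[0,P(T)]$. Start with $T_0=\varnothing$. At stage $n$, call $D\subset T\setminus T_n$ eligible if $P(T_n)+P(D)\le r$, and let $d_n$ be the supremum of the eligible masses. Form $T_{n+1}$ by adding an eligible set of mass at least $d_n/2$. The added sets are disjoint, so $d_n\to0$, and their union $T_\infty$ has mass at most $r$.

Suppose that $P(T_\infty)<r$. Then $T\setminus T_\infty$ has positive mass and contains no atom. Dividing it repeatedly and keeping the smaller part gives a set $D$ with $0<P(D)\le r-P(T_\infty)$. This set is eligible at every stage, contradicting $d_n\to0$.

Now let $t=\inf\{v\ge0:\ P(N\cap\{b>v\})\le s\}$, which is finite because $s>0$. Continuity of measure, together with $s\le w_0$ when $t=0$, gives

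$$P(N\cap\{b>t\})\le s\le P(N\cap\{b\ge t\}).$$

Obtain $S$ by adding to $N\cap\{b>t\}$ a subset of $N\cap\{b=t\}$ with the remaining mass. ∎

### S1.2. Proof of Theorem 1

By bounded convergence, $E(\pi_\lambda)$ is continuous in $\lambda>0$. It tends to $\pi_L$ as $\lambda\to\infty$ and to $p_{\rm Sat}$ as $\lambda\to0$. In case 1 it therefore equals $p$ for some $\lambda$. For any admissible $\pi$ we have $L_\lambda(\pi)\ge L_\lambda(\pi_\lambda)$, with equality only where $\pi=\pi_\lambda$. Taking expectations and using (6) proves optimality and uniqueness.

Case 2 is immediate from (2).

For case 3, note that $C(\pi)\ge B$, with equality exactly when $\pi=1$ on $\{b>0\}$. Such a mechanism has mean $p_{\rm Sat}+\int_{\{b=0\}}(\pi-\pi_L)\,dP$. Constant values on $\{b=0\}$ give every mean in $[p_{\rm Sat},1]$, and the mean $p_{\rm Sat}$ forces $\pi=\pi_L$ there. If $B=0$, then $p_{\rm Sat}=\pi_L$ and the condition on $\{b>0\}$ is vacuous. ∎

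### S1.3. Proof of Theorem 2

The case $a=0$ is immediate. Otherwise take $S$ and $t$ from Lemma 1 with $s=a$, and put $\lambda=t/\pi_L$. The mechanism $1-c\mathbf 1_S$ is admissible and, by (8), maximizes $L_\lambda$ pointwise. By (6) it maximizes $C$, and another admissible mechanism does so exactly when it also maximizes $L_\lambda$ almost surely. The stated description of the maximizers follows from (8), since $L_\lambda$ is convex, is strictly convex where $b>0$, and vanishes where $b=t=0$.

The maximum equals $B+k\int_Sb\,dP$. Under Lebesgue measure on $(0,1)$, the nondecreasing function $Q_b$ has the law of $b$. Since $P(b>t)\le a\le P(b\ge t)$, we have $Q_b\le t$ almost everywhere on $(0,1-a)$ and $Q_b\ge t$ almost everywhere on $(1-a,1)$. Hence

$$\int_Sb\,dP=ta+E\{(b-t)_+\}=\int_{1-a}^1Q_b(v)\,dv.\qquad ∎$$

### S1.4. Proof of Theorem 3

For $(s,x)$ satisfying (11) and $S\subset N$ of mass $s$, let $\pi_{S,x}$ equal $\pi_L$ on $S$, $1$ on $N\setminus S$, and $1-cx_j$ on $A_j$. Its mean is $1-ca=p$, so it is admissible, and

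$$C(\pi_{S,x})=B+k\int_Sb\,dP+\sum_jw_jb_j\Bigl(\frac1{1-cx_j}-1\Bigr). \tag{S1}$$

**Attainment.** Choose $\pi_n\in\Pi(p)$ with $C(\pi_n)\to C^+(p)$, and write $\pi_n=1-cx_{nj}$ on $A_j$. Pass to a diagonal subsequence along which $x_{nj}\to x_j\in[0,1]$ for every $j$. Since $\sum_jw_j\le1$, dominated convergence gives

$$\frac1c\int_N(1-\pi_n)\,dP=a-\sum_jw_jx_{nj}\ \longrightarrow\ a-\sum_jw_jx_j=:s. \tag{S2}$$

The left side lies in $[0,w_0]$, so $(s,x)$ satisfies (11).

If $s>0$, take $S$ and $t$ from Lemma 1. If $s=0$, take $S=\varnothing$ and $t=0$. In that case (S2) says that $\pi_n\to1$ in $L^1(N)$, and we pass to a further subsequence converging to $1$ almost surely on $N$.

Put $\pi^*=\pi_{S,x}$ and $\lambda=t/\pi_L$. Then

$$\limsup_nL_\lambda(\pi_n)\le L_\lambda(\pi^*)\quad\text{almost surely}. \tag{S3}$$

On the atoms, and on $N$ when $s=0$, this holds because $\pi_n\to\pi^*$. On $N$ when $s>0$, it holds because $\pi^*$ maximizes $L_\lambda$ by (8). The functions $L_\lambda(\pi_n)$ lie between $0$ and the integrable function $b/\pi_L+\lambda$. Fatou's lemma for upper limits and (6) therefore give

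$$C^+(p)+\lambda p=\lim_nE\{L_\lambda(\pi_n)\}\le E\{L_\lambda(\pi^*)\}=C(\pi^*)+\lambda p.$$

Thus $\pi^*$ is a maximizer.

**The formula.** For any pair satisfying (11), taking the supremum over $S$ in (S1) gives $B+F(s,x)\le C^+(p)$. For the pair just constructed, (S1) also gives $C^+(p)=C(\pi^*)\le B+F(s,x)$. This proves (12), with the maximum attained.

**At most one split atom.** Suppose that this pair splits two distinct atoms $A_i$ and $A_j$, with $b_i>0$. Let $h=\varepsilon(\mathbf 1_{A_i}/w_i-\mathbf 1_{A_j}/w_j)$. For small $\varepsilon>0$, both $\pi^*+h$ and $\pi^*-h$ are admissible. Strict convexity of $1/u$ gives

$$C(\pi^*+h)+C(\pi^*-h)>2C(\pi^*),$$

which contradicts maximality. So if several atoms are split, $b$ vanishes on all of them. In that case redistribute their total $\sum w_jx_j$ among them in index order, filling each to $x_j=1$ before starting the next. This preserves (11) and $F$, and it leaves at most one atom split.

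**The interval.** Let $\pi_*$ be a minimizer from Theorem 1. The mechanisms $(1-v)\pi_*+v\pi^*$, $0\le v\le1$, are admissible. Their values of $C$ are continuous in $v$ by dominated convergence, with bound $b/\pi_L$. The intermediate value theorem gives (13). If $A_\theta+B>0$, then $\rho$ is a continuous function of $C$ on this interval, so its range is also a closed interval. ∎

### S1.5. Proof of Theorem 4

Every $\pi\in\Pi(p)$ lies below a member of $\Pi(p')$, and every $\pi'\in\Pi(p')$ lies above a member of $\Pi(p)$. These members are, respectively,

$$\pi+\frac{p'-p}{1-p}(1-\pi)\qquad\text{and}\qquad\pi_L+\frac{p-\pi_L}{p'-\pi_L}(\pi'-\pi_L).$$

For any $\pi\in\Pi(p)$ and $\pi'\in\Pi(p')$ with $\pi\le\pi'$, the inequalities $b\le M+(b-M)_+$ and $\pi'-\pi\le1$ give

$$0\le C(\pi)-C(\pi')=E\Bigl\{\frac{b(\pi'-\pi)}{\pi\pi'}\Bigr\}\le\frac{M(p'-p)+E\{(b-M)_+\}}{\pi_L^2}.$$

Every mechanism at either rate belongs to such a pair, so taking suprema or infima proves (14). Continuity follows by first choosing $M$ large and then $p'-p$ small. At $p=\pi_L$ and $p=1$ only the constant mechanism is admissible, which gives the boundary values.

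If $A_\theta+B>0$, then $C_0>B$. Each function $q\mapsto C^\pm(1-q)$ is continuous and nondecreasing and starts at $B$. Each set in (15) is therefore a closed initial interval of positive length. The inequality $C^-\le C^+$ orders their right ends. ∎
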